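# Method of Moments for Non-Spherical Mixed Membership Gaussians: The Dimension Exponent Does Not Grow with the Number of Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multimodal topic model of Giesen et al., the feature vector of a document is a Dirichlet-weighted average of $t$ independent Gaussian vectors in $\mathbb R^m$. Their guarantees need spherical covariances and linearly independent topics. For ordinary Gaussian mixtures it is costly to give up such restrictions, since statistical query algorithms then have complexity $m^{\Omega(t)}$. We prove that this barrier disappears under mixed membership. Assume that $t$ and the total Dirichlet concentration are known, the Dirichlet parameters lie in $[1/\kappa,\kappa]$, the means and covariances have norm at most $\kappa$, and each covariance has trace at least $m/\kappa$. Then the Dirichlet parameters, means, and covariances (in spectral norm) can be learned to accuracy $\varepsilon$ from the features alone in time $\kappa^{C_t}\varepsilon^{-O(t)}m^{O(1)}$. The exponent of $m$ is an absolute constant, and no rank or separation condition is needed. If the topics are separated, one word per document also yields the word distributions. For a fixed symmetric Dirichlet parameter, covariances of trace $m$, well-conditioned means, and norms at most $m^{1/4}$, we obtain a running time that is polynomial in $t$ as well. Both results rest on one fact: the transformed moments of the model satisfy no analogue of the heat equation, of any order.

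## 1 Introduction

Topic models explain each document as a blend of a few latent themes. [Giesen *et al.*, 2021] added continuous features, such as image embeddings, to latent Dirichlet allocation; see also [Giesen *et al.*, 2023]. We study their model with general covariance matrices. A document with $l\ge0$ words from a dictionary of size $d$ is generated as follows:

1. Draw $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$.
2. Draw word counts $x\sim\mathrm{Mult}(l,\sum_i h_ip_i)$.
3. Independently, draw $y_i\sim\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^m$ for $i=1,\dots,t$.
4. Output $x$ and $y=\sum_i h_iy_i$.

As in their work, $t$ and $\alpha_0=\sum_i\alpha_i$ are given. As $\alpha_0\to0$, the distribution of $y$ tends to a Gaussian mixture.

The algorithm of [Giesen *et al.*, 2021] follows the spectral methods of [Hsu and Kakade, 2013] and [Anandkumar *et al.*, 2015]. It requires $\Sigma_i=\sigma_i^2I$, $t\le m$, and linearly independent topics. Experience with mixtures suggests that assumptions of this kind are unavoidable. General Gaussian mixtures can be learned in time polynomial in $m$, but the degree grows with $t$ [Moitra and Valiant, 2010; Belkin and Sinha, 2010; Bakshi *et al.*, 2022]. The "parallel pancakes" of [Diakonikolas *et al.*, 2017] show that this growth is necessary for statistical query algorithms. It can be avoided under further assumptions, for instance randomly perturbed parameters [Ge *et al.*, 2015]. Recent work on Gaussian admixtures treats other questions, namely rates for grouped observations with identity covariance [Nguyen and Ho, 2026] and estimation of the membership vectors [Qing, 2026].

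One might expect mixed membership to be at least as hard as its mixture limit. Here we show that, as far as the dimension is concerned, it is easier. For $\kappa\ge2$, call a model *$\kappa$-bounded* if for all $i$
$$1/\kappa\le\alpha_i\le\kappa,\qquad \|\mu_i\|\le\kappa,\qquad\|\Sigma_i\|\le\kappa,\qquad \operatorname{tr}\Sigma_i\ge m/\kappa .$$
Norms without a subscript are Euclidean for vectors and spectral for matrices. The covariances may be singular, topics may coincide, and $t$ may exceed $m$.

Our main result, Theorem 1, implies that the parameters $(\alpha_i,\mu_i,\Sigma_i)$ of every $\kappa$-bounded model can be learned to accuracy $\varepsilon$ in time $\kappa^{C_t}\varepsilon^{-O(t)}m^{O(1)}$. The hard mixtures of [Diakonikolas *et al.*, 2017] obey the same bounds, with $\kappa$ depending only on $t$. The two model families are therefore separated for statistical query algorithms. The factor $\varepsilon^{-O(t)}$ is optimal up to the constant in the exponent. Theorem 2 removes all superpolynomial dependence on $t$ when the topics share a fixed Dirichlet parameter and the trace $m$, have well-conditioned means, and have norms at most $m^{1/4}$.

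The reason for the separation is analytic. Gaussian moments satisfy the heat equation, so a spread of the means can imitate a change of variance. This causes the slow rates for location-scale mixtures [Ho and Nguyen, 2016], and the pancakes exploit it. Dirichlet averaging destroys this equation and, as we prove, leaves no other linear differential relation in its place. Consequently, smooth symmetric statistics of a one-dimensional projection can be estimated at the parametric rate, even when topics collide.

Several tools come from earlier work. The moment transformation is the Markov–Krein identity [Cifarelli and Regazzini, 1990; Kerov, 1998; Mergny and Potters, 2021]. Combining nearby projections is an idea of [Moitra and Valiant, 2010], and the use of Hilbert's basis theorem with real algebraic geometry follows [Belkin and Sinha, 2010]. Related treatments of colliding atoms appear in [Heinrich and Kahn, 2018; Wu and Yang, 2020].

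## 2 Method of Moments

A direction $u\in\mathbb R^m$ maps topic $i$ to the point
$$\theta_i(u)=(\alpha_i,\ \langle\mu_i,u\rangle,\ u^\top\Sigma_iu).$$
We write such points as $\theta=(\alpha,\xi,v)$. Let $m_k(\xi,v)$ be the $k$-th moment of $\mathcal N(\xi,v)$, and let $(\alpha)_k$ be the rising factorial. Define $\varphi_\theta$ and $A_k(\theta)$ by the formal power series
$$\varphi_\theta(s)=\sum_{k\ge0}\frac{(\alpha)_k\,m_k(\xi,v)}{k!}s^k,\qquad \log\varphi_\theta(s)=\alpha\sum_{k\ge1}\frac{A_k(\theta)}{k}s^k,\qquad A_0=1 .$$
Since $\alpha$ divides $(\alpha)_k$ for $k\ge1$, each $A_k$ is a polynomial with rational coefficients. The $A_k$ are the moments of shifted and scaled Askey–Wimp–Kerov distributions [Askey and Wimp, 1984; Kerov, 1998], although we do not use this.

To treat words and features together, we use a weight $W$. Either $W=1$ and $\pi_i=1$ for all $i$, or $W=x_r/l$ and $\pi_i=p_i(r)$ for a word $r$. In both cases $E[W\mid h,y_1,\dots,y_t]=\sum_ih_i\pi_i$.

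**Proposition 1.** *Let $Y=\langle u,y\rangle$, and define the transformed moments $T_k$ by*
$$\sum_{k\ge0}T_ks^k=\frac{\sum_k(\alpha_0)_{k+1}E[WY^k]\,s^k/k!}{\sum_k(\alpha_0)_kE[Y^k]\,s^k/k!}.$$
*Then $T_k$ is a polynomial in $\alpha_0$ and the observable moments $E[Y^j]$, $E[WY^j]$ with $j\le k$, and*
$$T_k=\sum_{i=1}^t\pi_i\alpha_iA_k(\theta_i(u)).$$

*Proof.* The first claim holds because the denominator has constant term $1$. Write $\varphi_i=\varphi_{\theta_i(u)}$. The Dirichlet moments are $E\prod_jh_j^{k_j}=\prod_j(\alpha_j)_{k_j}/(\alpha_0)_k$, where $k=\sum_jk_j$. By the multinomial theorem, the denominator equals $\prod_j\varphi_j$. An extra factor $h_i$ multiplies the Dirichlet moment by $(\alpha_i+k_i)/(\alpha_0+k)$. Hence the numerator equals $\sum_i\pi_i(\alpha_i\varphi_i+s\varphi_i')\prod_{j\ne i}\varphi_j$. Finally, $\alpha_i+s\varphi_i'/\varphi_i=\alpha_i\sum_kA_k(\theta_i(u))s^k$. ∎

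At $\alpha=0$ we have $A_k=m_k$, and so $(\partial_v-\frac12\partial_\xi^2)A_k=0$ for all $k$. For general $\alpha$,
$$A_2=\xi^2+(1+\alpha)v,\qquad A_4=\xi^4+6(1+\alpha)\xi^2v+(1+\alpha)(3+2\alpha)v^2 .$$
Each topic thus acquires a fourth cumulant $-\alpha(1+\alpha)(u^\top\Sigma u)^2$, which depends on its own covariance. The next proposition shows that for $\alpha>0$ no differential relation survives.

**Proposition 2.** *Let $\theta_1,\dots,\theta_J$ be distinct points of $(0,\infty)\times\mathbb R\times(0,\infty)$, and let $P_1,\dots,P_J$ be polynomials in three variables. Put*
$$Lf=\sum_j\big(P_j(\partial_\alpha,\partial_\xi,\partial_v)f\big)(\theta_j).$$
*If $LA_k=0$ for all $k\ge0$, then every $P_j$ is zero.*

*Proof.* For complex $\theta$ with $\operatorname{Re}\alpha>0$ and $\operatorname{Re}v>0$, put
$$e_\theta(x)=e^{\mathrm i\xi x-vx^2/2},\qquad F_\theta(z)=\frac1{\Gamma(\alpha)}\int_0^\infty x^{\alpha-1}e^{-zx}e_\theta(x)\,dx .$$
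This function is entire in $z$ and holomorphic in $\theta$. We first turn the hypothesis into an identity for $F_\theta$, and then show that the zeros of $F_\theta$ contradict it.

*Step 1: an identity of meromorphic functions.* Let $\theta$ range over small closed complex polydiscs around the $\theta_j$. All constants in this step are uniform there. For $x\ge0$ and $w\in\mathbb C$ we have $|e_\theta(x+w)|\le e^{C+C|w|^2}$. Cauchy's estimate with radius $\sqrt k$ gives $|e_\theta^{(k)}(x)|/k!\le C^kk^{-k/2}$ for $k\ge1$. The Taylor series of $e_\theta$ at $0$ is $\sum_jm_j(\mathrm ix)^j/j!$.

Let $\varphi^{<k}$ be the part of $\varphi_\theta$ of degree less than $k$. Insert Taylor's formula for $e_\theta$ into the integral. This yields a constant $R$ such that the $j$-th coefficient of $\varphi_\theta$ has modulus at most $(R\sqrt j)^j$ for $j\ge1$, and
$$|z^\alpha F_\theta(z)-\varphi^{<k}(\mathrm i/z)|\le(R\sqrt k/|z|)^k\qquad\text{for }|\arg z|\le\pi/3 .$$
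On the disc $|s|\le1/(4R\sqrt k)$ we have $|\varphi^{<k}-1|\le1/3$. So $\log\varphi^{<k}$ is holomorphic and bounded by $1$ there. On the disc of half that radius, it is within $2^{1-k}$ of its Taylor polynomial of degree $k-1$, which is also that of $\log\varphi_\theta$. For large $|z|$, take $k=\lfloor|z|^2/(64R^2)\rfloor$. Then
$$g_\theta(z):=\alpha^{-1}\log\big(z^\alpha F_\theta(z)\big)=\sum_{1\le j<k}\frac{A_j(\theta)}{j}(\mathrm i/z)^j+O(2^{-k}).$$

Apply $L$ in the variable $\theta$ and use Cauchy's estimate on the error term. We obtain $Lg(z)=O(e^{-c|z|^2})$ in the sector, for some $c>0$. For large $z_0>0$, the function $w\mapsto Lg(z_0+w^{2/3})$ is therefore holomorphic and bounded on $\operatorname{Re}w\ge0$, and it decays like $e^{-c'|w|^{4/3}}$. A bounded holomorphic function on a half-plane with such decay is zero, by the Phragmén–Lindelöf principle. Now differentiate in $z$ and use $L1=LA_0=0$. This gives
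$$L\left[\frac{F_\theta'(z)}{\alpha F_\theta(z)}\right]=0, \tag{1}$$
first in the sector, and then as an identity of meromorphic functions of $z\in\mathbb C$.

*Step 2: the zeros.* Put $\sigma=\sqrt v$ and $w=(z-\mathrm i\xi)/\sigma$. Then $F_\theta(z)=\sigma^{-\alpha}e^{w^2/4}U(\alpha-\frac12,w)$, where $U$ is the parabolic cylinder function [DLMF, 12.5.1]. We use its connection formula and its asymptotic expansion [DLMF, 12.2.19, 12.9.1]. For large $w$ with $|\arg w-3\pi/4|\le\pi/8$, they give
$$e^{w^2/4}U(\alpha-\tfrac12,w)=w^{-\alpha}\big(1+O(w^{-2})\big)\big(1-e^{H(w,\alpha)}\big),$$
$$H=\frac{w^2}2+(2\alpha-1)\log w+\log\frac{\sqrt{2\pi}}{\Gamma(\alpha)}-\mathrm i\pi\alpha+\frac{\alpha^2-\alpha+1}{w^2}+O(w^{-4}). \tag{2}$$
The error terms are holomorphic in $(w,\alpha)$ and locally uniform in $\alpha$. In a smaller sector we thus have $\partial_wH=w+O(1/w)$ and $\partial_\alpha H=2\log w+O(1)$.

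Apply Rouché's theorem in the variable $w^2/2$ on the disc of radius $\sqrt n$ around $-2\pi\mathrm in$. For all large $n$, it gives a solution $w_n(\alpha)$ of $H=-2\pi\mathrm in$. These are simple zeros with $|w_n|\to\infty$ and $\arg w_n\to3\pi/4$, and
$$w_n'(\alpha)=-(2+o(1))\frac{\log w_n}{w_n}. \tag{3}$$
Let $z_n(\theta)=\mathrm i\xi+\sigma w_n(\alpha)$ be the corresponding zeros of $F_\theta$.

*Step 3: distinct real parameters share only finitely many of these zeros.* Suppose that infinitely many $z_n(\theta)$ are zeros of $F_{\tilde\theta}$. At these points (2) applies to both parameters, and $\operatorname{Re}H=0$ for both. Put $Z=z_n-\mathrm i\xi$ and $X=\operatorname{Re}Z^2$. The equation $v\operatorname{Re}H=0$ reads
$$X/2+b_1\log|Z|+b_2+b_3X/|Z|^4=O(|Z|^{-4}), \tag{4}$$
where
$$b_1=(2\alpha-1)v,\qquad b_2=v\log\frac{\sqrt{2\pi}}{\Gamma(\alpha)}-b_1\log\sigma,\qquad b_3=\frac{b_1^2+3v^2}4 .$$
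The same equation holds with tildes. Hence $X$ and $\tilde X$ are both $O(\log|z_n|)$. Since $X-\tilde X=2(\xi-\tilde\xi)\operatorname{Im}z_n+O(1)$, we get $\xi=\tilde\xi$. Subtracting the two versions of (4) now gives $b_1=\tilde b_1$, then $b_2=\tilde b_2$, and then $(b_3-\tilde b_3)X=O(1)$.

If $b_1\ne0$, then $|X|\to\infty$ by (4). So $b_3=\tilde b_3$, which gives $v=\tilde v$ and then $\alpha=\tilde\alpha$. If $b_1=0$, then $\alpha=\tilde\alpha=1/2$ and $b_2=v\log\sqrt2$, so again $v=\tilde v$. In both cases $\theta=\tilde\theta$.

*Step 4: a pole that cannot cancel.* Suppose that $P_1\ne0$. Let $D$ be its degree and $P^{\rm top}$ its homogeneous part of degree $D$. By Step 3, for large $n$ the point $z_n(\theta_1)$ is not a zero of any other $F_{\theta_j}$. Near this point, and for $\theta$ near $\theta_1$, the bracket in (1) equals $1/(\alpha(z-z_n(\theta)))$ plus a holomorphic function. So the Laurent coefficient of order $-D-1$ on the left of (1) is $D!\,\alpha^{-1}P^{\rm top}(\nabla z_n)$, evaluated at $\theta_1$. Here
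$$\nabla z_n=\big(\sigma w_n',\ \mathrm i,\ w_n/(2\sigma)\big).$$
By (3), the monomial with exponents $(a,D-a-b,b)$ has modulus of exact order $(\log|w_n|)^a|w_n|^{b-a}$ at this vector. Different monomials have different orders, so one term of $P^{\rm top}$ dominates. The coefficient is therefore nonzero for large $n$, contradicting (1). ∎

## 3 Decomposition Algorithm

The algorithm groups the topics by their projections in one direction. It then measures the spread of each group in all directions. If a group is not tight, the algorithm finds a direction that splits it and tries again. It uses three subroutines.

Throughout, $C_t$ denotes a computable constant that depends only on $t$ and may change between occurrences. We count arithmetic operations, with eigendecompositions and semidefinite programs solved in polynomial time as usual. For $K\ge2$, let $\Theta_K=[1/K,K]\times[-K,K]\times[1/K,K]$. For a function $f$ on $\Theta_K$, let $\|f\|_*$ be the largest modulus of its partial derivatives of order at most $6t$.

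**Fitting.** Given $u$ and $W$, draw fresh samples and compute the empirical versions $\hat T_0,\dots,\hat T_N$ of the transformed moments. Find $t$ pairs $(\hat\pi_j,\hat\theta_j)\in[0,1]\times\Theta_K$ such that $\sum_j\hat\pi_j\hat\alpha_jA_k(\hat\theta_j)$ matches $\hat T_k$ within a given tolerance for all $k\le N$. If $W=1$, fix $\hat\pi_j=1$. The number $N=N_t$ comes from Lemma 1 below. The system has at most $4t$ variables, so for fixed $t$ it can be solved in time polylogarithmic in $K$ and the inverse tolerance [Renegar, 1992]. We write $\langle f\rangle=\sum_j\hat\pi_jf(\hat\theta_j)$.

**Interpolation.** Let $P$ be a form of degree at most $k$ on $\mathbb R^m$, let $\|u\|\le2$, and let $0<\tau<1$. Suppose that $P$ is known within $\delta$ at the points $u+\tau\beta$, for all $\beta\in\mathbb N^m$ with $|\beta|_1\le k$. Newton's formula states that
$$P(w)=\sum_{|\beta|_1\le k}\Delta_\tau^\beta P(u)\prod_j\binom{(w_j-u_j)/\tau}{\beta_j}.$$
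It has at most $(2m)^k$ terms. Each forward difference has error at most $2^k\delta$, and the coefficients of each product have $\ell_1$-norm at most $((k+3)/\tau)^k$. So we obtain the symmetric coefficient tensor of $P$ with Frobenius error
$$O_k\big((m/\tau)^k\delta\big). \tag{5}$$

**Splitting.** The input is a symmetric fourth-order tensor $\hat Q$, viewed also as a quartic form. We use the degree-four sum-of-squares relaxation, as in [Barak *et al.*, 2014]. It ranges over the linear functionals $\tilde E$ on polynomials in $w\in\mathbb R^m$ of degree at most four that satisfy
$$\tilde E1=1,\qquad\tilde Ep^2\ge0,\qquad\tilde E[(\|w\|^2-1)p]=0\qquad\text{for all $p$ with }\deg p\le2 .$$
Maximize $\tilde E\hat Q$ up to an additive error $\varepsilon_0$. Among the vectors $a$ of an orthonormal eigenbasis of $\tilde E[ww^\top]$, choose one that maximizes $\omega=\|\hat Q(a,a,\cdot,\cdot)\|$. Return $\omega$, $a$, and a unit vector $b$ with $|\hat Q(a,a,b,b)|=\omega$.

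Algorithm 1 takes a resolution $\gamma$ and an accuracy $\varepsilon$. With a constant $c_t\in(0,1/2)$ that is fixed in the proof of Theorem 1, put
$$K=\frac\kappa{c_t},\qquad\rho=\frac{c_t\gamma}{10t\kappa},\qquad\tau=\frac\rho{8\kappa},\qquad\zeta=\frac{\gamma^2}{36t^3},\qquad\varepsilon_0=\min\{\zeta/2,\varepsilon\}.$$
Let $\psi:\mathbb R^3\to[0,1]$ be a piecewise polynomial $C^{6t}$ function with $\psi(\theta)=1$ for $\|\theta\|_\infty\le2$ and $\psi(\theta)=0$ for $\|\theta\|_\infty\ge3$. Distances between points $\theta$ are measured in the maximum norm.

---

**Algorithm 1** Method of moments for general mixed membership Gaussians

Start with the subspace $\mathcal U=\{0\}$ and run at most $t^2$ rounds of the following steps.

1. Draw standard Gaussian vectors $g_{\mathcal U}\in\mathcal U$ and $g\in\mathbb R^m$. Set $u=(g_{\mathcal U}+g/\sqrt m)/(40t^2)$.
2. Fit at $u$ with $W=1$. Link fitted points whose distance is at most $5\rho$. For each connected component $\hat G$, set $\chi_{\hat G}(\theta)=1-\prod_{j\in\hat G}\big(1-\psi((\theta-\hat\theta_j)/\rho)\big)$.
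3. Fit with $W=1$ at every $u+\tau\beta$ with $|\beta|_1\le4$. For each $\hat G$, with $\chi=\chi_{\hat G}$, interpolate the values
$$\langle\chi\xi\rangle,\qquad\langle\chi v\rangle,\qquad\langle\chi\xi^2\rangle-\langle\chi\xi\rangle^2/|\hat G|,\qquad\langle\chi v^2\rangle-\langle\chi v\rangle^2/|\hat G|$$
by forms $\hat\mu,\hat\Sigma,\hat V,\hat Q$ of degrees $1,2,2,4$. Apply splitting to $\hat Q$.
4. If some component has $\|\hat V\|>\zeta$ or $\omega>\zeta$, pick one such component. Add to $\mathcal U$ its vectors $a,b$ and an eigenvector of $\hat V$ whose eigenvalue has largest modulus. Go to the next round.
5. Otherwise stop. For each component, return $|\hat G|$ and the following quantities divided by $|\hat G|$: $\hat\mu$, $\hat\Sigma$, the value $\langle\chi\alpha\rangle$ from Step 2, and, if $l\ge1$, the values $\langle\chi\rangle$ from fits at $u$ with $W=x_r/l$ for all words $r$.

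---

## 4 Consistency

The interpolation step needs inputs with error $1/\mathrm{poly}(m)$. The individual fitted points converge at a rate whose exponent depends on $t$, so using them directly would put $t$ into the exponent of $m$. We avoid this by proving a Lipschitz bound for sums over the fitted points.

**Lemma 1.** *There are computable $N_t$ and $C_t$ such that, for all $K\ge2$, all signed measures $\nu$ with at most $2t$ atoms in $\Theta_K$, and all $f\in C^{6t}(\Theta_K)$,*
$$\Big|\int f\,d\nu\Big|\le K^{C_t}\,\|f\|_*\max_{k\le N_t}\Big|\int A_k\,d\nu\Big| .$$

*Proof.* Let $\mathcal B$ be the set of monomials of degree less than $2t$ in each of the three variables. Put $\|\nu\|_{\mathcal B}=\max_{q\in\mathcal B}|\int q\,d\nu|$. Interpolate $f$ on the product grid formed by the coordinates of the atoms. The coefficients in the Newton basis are mixed divided differences of order less than $6t$, so they are bounded by $\|f\|_*$. Hence $|\int f\,d\nu|\le K^{C_t}\|f\|_*\|\nu\|_{\mathcal B}$. It remains to prove
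$$\|\nu\|_{\mathcal B}\le K^{C_t}\max_{k\le N}\Big|\int A_k\,d\nu\Big| . \tag{6}$$

To choose $N$, consider the functionals $L$ of Proposition 2 with $J=(2t)^3$ and $P_j\in\operatorname{span}\mathcal B$, allowing repeated points. Each $LA_k$ is a polynomial in the points and the coefficients of the $P_j$. By Hilbert's basis theorem, there is $N$, depending only on $t$, such that $LA_0=\dots=LA_N=0$ implies $LA_k=0$ for all $k$. If the points lie in some $\Theta_K$, then Proposition 2 gives $L=0$.

Fix $K$, and suppose that (6) holds with no finite factor in place of $K^{C_t}$. Then there are measures $\nu_n$ with $\|\nu_n\|_{\mathcal B}=1$ and $\int A_k\,d\nu_n\to0$ for all $k\le N$. List $2t$ atoms for each $\nu_n$, allowing zero weights. After passing to a subsequence, the atoms converge, and so do the integrals of the monomials in $\mathcal B$.

For each of the three coordinates, form the monic univariate polynomial of degree $2t$ whose roots are those coordinates of the atoms. Reducing a polynomial $q$ modulo these three polynomials does not change $\int q\,d\nu_n$. The remainder lies in $\operatorname{span}\mathcal B$ and depends continuously on the atoms. So $Lq=\lim_n\int q\,d\nu_n$ exists for every polynomial $q$. This functional is nonzero, and it vanishes on the ideal generated by the three limiting polynomials. By the Chinese remainder theorem, it has the form considered above, with its points in $\Theta_K$. It also annihilates $A_0,\dots,A_N$, which is a contradiction.

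The best factor in (6) is thus finite for every $K$. It is nondecreasing in $K$, and it is semialgebraic by the Tarski–Seidenberg theorem. Such a function grows at most polynomially [Bochnak *et al.*, 1998, Section 2.6], which proves (6). For given integers $N$ and $C_t$, statement (6) is a first-order sentence over the reals, so a valid pair can be found by search. ∎

**Lemma 2.** *Let $\delta,\eta\in(0,1)$, and suppose that $\theta_i(u)\in\Theta_K$ for all $i$. With $K^{C_t}\delta^{-2}\eta^{-1}$ samples and a suitable tolerance, with probability at least $1-\eta$ the fit exists and satisfies*
$$\Big|\langle f\rangle-\sum_i\pi_if(\theta_i(u))\Big|\le\delta\|f\|_*\qquad\text{for all }f\in C^{6t}(\Theta_K).$$

*Proof.* The moments of $Y$ up to order $2N$ are at most $K^{C_t}$. Moreover, $0\le W\le1$ and $\alpha_0\le tK$. By Chebyshev's inequality and Proposition 1, $K^{C_t}\delta_1^{-2}\eta^{-1}$ samples give $|\hat T_k-T_k|\le\delta_1$ for all $k\le N$, with probability at least $1-\eta$. The true parameters then show that a fit with tolerance $2\delta_1$ exists.

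Let $\nu$ be the signed measure with masses $\pi_i\alpha_i$ at $\theta_i(u)$ and $-\hat\pi_j\hat\alpha_j$ at $\hat\theta_j$. Then $|\int A_k\,d\nu|\le3\delta_1$ for $k\le N$. Apply Lemma 1 to $f/\alpha$, whose norm is at most $K^{C_t}\|f\|_*$. The choice $\delta_1=K^{-C_t}\delta$, with $C_t$ large enough, proves the claim. ∎

The next lemma shows that splitting loses no factor that depends on the dimension. For a subspace $\mathcal U$, write $S|_{\mathcal U}$ for the restriction of the quadratic form $S$.

**Lemma 3.** *Let $Q(w)=\sum_i(w^\top S_iw)^2$ for at most $t$ symmetric matrices $S_i$, and let $\lambda=\max_i\|S_i\|$. If $\|\hat Q-Q\|_F\le\varepsilon_0$, then the output of splitting satisfies*
$$\frac{\lambda^2}{6t^3}-\varepsilon_0\ \le\ \omega\ \le\ t\max_i\big\|S_i|_{\operatorname{span}(a,b)}\big\|^2+\varepsilon_0 .$$

*Proof.* Polarization gives
$$3\,Q(a,a,\cdot,\cdot)=\sum_i(a^\top S_ia)S_i+2\sum_iS_iaa^\top S_i . \tag{7}$$
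This implies the upper bound.

For the lower bound we may assume that $\lambda^2\ge6\varepsilon_0$. The tensor $\tilde E\,w^{\otimes4}$, flattened to a square matrix, is positive semidefinite with trace one. So $|\tilde E(\hat Q-Q)|\le\varepsilon_0$ for every feasible $\tilde E$. Evaluation at a suitable unit eigenvector of some $S_i$ is feasible and gives $Q\ge\lambda^2$. The computed functional therefore has $\tilde EQ\ge\lambda^2-3\varepsilon_0\ge\lambda^2/2$.

By Lagrange's identity, $\|w\|^2\|S_iw\|^2-(w^\top S_iw)^2$ is a sum of squares of quadratic forms. Hence $\sum_i\tilde E\|S_iw\|^2\ge\lambda^2/2$. The matrix $\tilde E[ww^\top]$ is positive semidefinite with trace one, so one of its basis eigenvectors $a'$ satisfies $\sum_i\|S_ia'\|^2\ge\lambda^2/2$.

Consider (7) at $a'$, and put $r^2=Q(a')$ with $r\ge0$. The second term on the right has norm at least $\lambda^2/t$, and the first has norm at most $\sqrt t\,r\lambda$. If $r\le\lambda/(2t^{3/2})$, then $\|Q(a',a',\cdot,\cdot)\|\ge\lambda^2/(6t)$. Otherwise this norm is at least $r^2>\lambda^2/(4t^3)$. Replacing $Q$ by $\hat Q$ costs at most $\varepsilon_0$. ∎

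Define the distance between topics $i$ and $j$ as $\max\{|\alpha_i-\alpha_j|,\ \|\mu_i-\mu_j\|,\ \|\Sigma_i-\Sigma_j\|\}$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $t,\alpha_0,\kappa$ be given, let the model be $\kappa$-bounded, and let $\gamma,\varepsilon\in(0,1)$. Algorithm 1 uses at most*
$$\kappa^{C_t}\,\gamma^{-ct}\,\big((m+d)/\varepsilon\big)^c$$
*samples and operations. With probability at least $9/10$, there is a partition of the topics into groups of diameter at most $\gamma$ such that the algorithm returns the size of each group, together with the group averages of $\alpha_i$, $\mu_i$, $\Sigma_i$ and, if $l\ge1$, $p_i$. The errors of these averages are at most $\varepsilon$ in absolute value, Euclidean norm, Frobenius norm and $\ell_1$-norm, respectively.*

*Proof.* Put $\gamma'=\sqrt{\zeta/(2t)}=\gamma/(\sqrt{72}\,t^2)$. Call a pair $\{i,j\}$ *resolved* by $\mathcal U$ if the projection of $\mu_i-\mu_j$ onto $\mathcal U$ has norm at least $\gamma'$, or if $\|(\Sigma_i-\Sigma_j)|_{\mathcal U}\|\ge\gamma'$. A resolved pair stays resolved when $\mathcal U$ grows.

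*The random direction.* Fix a round, and let $\tilde u=g_{\mathcal U}+g/\sqrt m$. Since $\dim\mathcal U\le3t^2$, we have $E\|\tilde u\|^2\le4t^2$. Also, $E[\tilde u^\top\Sigma_i\tilde u]\ge\operatorname{tr}\Sigma_i/m\ge1/\kappa$. For a resolved pair, one of the polynomials $\langle\mu_i-\mu_j,\tilde u\rangle$ and $\tilde u^\top(\Sigma_i-\Sigma_j)\tilde u$ has variance at least $\gamma'^2$, even conditionally on $g$.

By [Carbery and Wright, 2001], every nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Pr(|P|\le s\sqrt{EP^2})=O(\sqrt s)$. Combine this with Markov's inequality for $\|\tilde u\|^2$. We can then fix $c_t$ such that, with probability at least $1-1/(50t^2)$,
$$\|u\|\le\tfrac12,\qquad u^\top\Sigma_iu\ge2c_t/\kappa\ \text{ for all }i,\qquad\|\theta_i(u)-\theta_j(u)\|_\infty\ge c_t\gamma\ \text{ for all resolved pairs.} \tag{8}$$
Every direction $u'$ used in this round has $\|u'-u\|\le4\tau$. So $\theta_i(u')$ is within $\rho$ of $\theta_i(u)$ and lies in $\Theta_K$.

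There are $O(t^2(m^4+d))$ fits in total. Run each with accuracy $\delta$, chosen below, and with $\eta$ so small that their failure probabilities sum to at most $1/50$. With probability at least $9/10$, both (8) and the conclusion of Lemma 2 hold throughout. Assume this from now on.

*The groups.* All test functions below have norm at most $K^{C_t}\rho^{-6t}$. Put $\delta'=K^{C_t}\rho^{-6t}\delta$, and require $\delta'<1$.

The function $\psi(3(\theta-\theta_i(u))/\rho)$ is nonnegative and equals one at $\theta_i(u)$. By Lemma 2, it cannot vanish at all the points fitted in Step 2. Hence each $\theta_i(u)$ is within $\rho$ of a fitted point. Let $G$ be the set of topics for which such a point lies in $\hat G$. Different components are more than $5\rho$ apart, so the sets $G$ partition the topics. Moreover,
$$\|\theta_i(u)-\theta_j(u)\|_\infty\le5t\rho<c_t\gamma\qquad\text{for }i,j\in G. \tag{9}$$
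By (8), no group contains a resolved pair.

For every direction $u'$ of the round, $\theta_i(u')$ is within $2\rho$ of $\hat G$ if $i\in G$, and more than $3\rho$ away from $\hat G$ otherwise. So $\chi_{\hat G}(\theta_i(u'))$ is exactly the indicator of $i\in G$. In the same way, $\chi_{\hat G}(\hat\theta_j)$ is the indicator of $j\in\hat G$ for the points of Step 2. Lemma 2 shows that the integers $|G|$ and $|\hat G|$ differ by less than one, so they are equal.

*The group statistics.* Let $\bar\mu$ and $\bar\Sigma$ be the averages over $G$, and put $S_i=\Sigma_i-\bar\Sigma$. By Lemma 2, the four values in Step 3 are within $K^{C_t}\delta'$ of the values at $w=u'$ of the forms
$$\sum_{i\in G}\langle\mu_i,w\rangle,\qquad\sum_{i\in G}w^\top\Sigma_iw,\qquad V(w)=\sum_{i\in G}\langle\mu_i-\bar\mu,w\rangle^2,\qquad Q(w)=\sum_{i\in G}(w^\top S_iw)^2 .$$
By (5), the interpolated tensors have Frobenius error at most $K^{C_t}(m/\tau)^4\delta'$. Likewise, Step 5 estimates $\sum_{i\in G}\alpha_i$ and each $\sum_{i\in G}p_i(r)$ within $\delta'$. Choose
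$$\delta=\kappa^{-C_t}\gamma^{6t+6}\,\varepsilon/(m^4+d),$$
with $C_t$ so large that all Frobenius errors are at most $\varepsilon_0$ and $\delta'<\varepsilon/(d+1)$. The bound on samples and operations follows from Lemma 2.

*If the algorithm stops, it is correct.* In this case $\|\mu_i-\bar\mu\|^2\le\|V\|\le3\zeta/2\le\gamma^2/4$. Lemma 3 gives $\|S_i\|^2\le6t^3(\zeta+\varepsilon_0)\le\gamma^2/4$. By (9), the $\alpha_i$ within a group differ by less than $\gamma$. So every group has diameter at most $\gamma$, and the returned averages have the claimed accuracy.

*The algorithm stops.* Suppose that a group $G$ is picked in Step 4. If $\|\hat V\|>\zeta$, then the added unit eigenvector $e$ has $V(e)\ge\zeta/2$. So $|\langle\mu_i-\bar\mu,e\rangle|\ge\gamma'$ for some $i\in G$. If $\omega>\zeta$, then Lemma 3 gives $\|S_i|_{\operatorname{span}(a,b)}\|\ge\gamma'$ for some $i\in G$.

Now $\mu_i-\bar\mu$ and $S_i$ are the averages of $\mu_i-\mu_j$ and $\Sigma_i-\Sigma_j$ over $j\in G$. In either case, the enlarged subspace therefore resolves a pair inside $G$. This pair was not resolved before. Hence the algorithm stops after at most $\binom t2+1\le t^2$ rounds. ∎

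Two special cases are worth stating. For the first, run the algorithm with resolution and accuracy $\varepsilon/2$, ignore the words, and assign to each topic the average of its group. For the second, note that all groups are singletons.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold with probability at least $9/10$.*

*(a) Without words and without any separation, all $\alpha_i$, $\mu_i$, $\Sigma_i$ are recovered up to a permutation, with error $\varepsilon$ in absolute value, Euclidean norm and spectral norm, in time $\kappa^{C_t}\varepsilon^{-O(t)}m^{O(1)}$.*

*(b) If all pairwise distances exceed $\gamma$, then within the time bound of Theorem 1 the covariances are recovered with Frobenius error $\varepsilon$. If also $l\ge1$, the word distributions are recovered with $\ell_1$-error $\varepsilon$.*

We comment on the assumptions. The trace condition serves only to keep the projected variances in (8) away from zero. The lower bound on the $\alpha_i$ keeps the model away from the mixture limit, where Proposition 2 is false. Since the cost is polynomial in $\kappa$, the $\alpha_i$ may be as small as $m^{-1/C_t}$ without making the exponent of $m$ depend on $t$. The constant $C_t$ is computable, but our proof gives no explicit bound on it.

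Our second theorem returns to linearly independent topics and allows up to $m$ of them. Sphericity is replaced by a normalization of the total variance.

**Theorem 2.** *Fix $\alpha>0$ and $B\ge1$. Suppose that $t\le m$ is given and that for all $i$*
$$\alpha_i=\alpha,\qquad\operatorname{tr}\Sigma_i=m,\qquad\|\mu_i\|\le m^{1/4},\qquad\|\Sigma_i\|\le m^{1/4}.$$
*Suppose also that the matrix $(\mu_1,\dots,\mu_t)$ has smallest singular value at least $m^{-B}$. Then, with probability at least $9/10$, all $\mu_i$, $\Sigma_i$ and, if $l\ge1$, $p_i$ can be recovered up to a permutation, with error $m^{-B}$ in Euclidean, Frobenius and $\ell_1$-norm. The number of samples and operations is bounded by a polynomial in $m$ and $d$ that depends only on $\alpha$ and $B$.*

*Proof.* If $m$ is bounded in terms of $\alpha$ and $B$, then so is $t$, and Corollary 1(b) applies. So let $m$ be large. Write $\xi_i(w)=\langle\mu_i,w\rangle$ and $v_i(w)=w^\top\Sigma_iw$. We first estimate the forms
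$$P_2=\sum_i\xi_i^2,\qquad P_3=\sum_i\xi_i^3,\qquad P_5=\sum_i\xi_i^3v_i$$
with Frobenius error $m^{-B'}$, for any prescribed constant $B'$.

Let $u=g/\sqrt m$ with $g$ standard Gaussian, and let $\tau=m^{-1/2}$. Note that $\|\Sigma_i\|_F\le m^{3/4}$. By the tail bounds for Gaussian linear and quadratic forms [Laurent and Massart, 2000], with probability $1-o(1)$ we have $\|u\|\le2$, and all $|\xi_i(u)|$ and $|v_i(u)-1|$ are $O(m^{-1/4}\log m)$. Moving to $u'=u+\tau\beta$ with $|\beta|_1\le5$ changes these values by $O(m^{-1/4})$. So all $\theta_i(u')$ lie within $m^{-1/5}$ of $(\alpha,0,1)$.

Fix $D\ge5$, and consider the Taylor polynomials of degree less than $D$ of the functions $A_k(\alpha,\cdot,\cdot)$ at $(0,1)$. They span all polynomials in $(\xi,v)$ of degree less than $D$. Otherwise a nonzero differential operator at this point would annihilate every $A_k$, contrary to Proposition 2. Thus, for each $f\in\{\xi^2,\xi^3,\xi^3v\}$, there is a finite combination $\sum_ka_kA_k$ that agrees with $f$ at $(0,1)$ up to a remainder of order $D$. Its coefficients depend only on $\alpha$ and $D$. Proposition 1 with $W=1$ gives
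$$\sum_if(\theta_i(u'))=\alpha^{-1}\sum_ka_kT_k+O(m^{1-D/5}).$$
These finitely many $T_k$ can be estimated to any inverse polynomial accuracy from polynomially many samples, again by Chebyshev's inequality. Interpolation multiplies the error by $O(m^{15/2})$. Taking $D$ large enough gives the required estimates.

The tensors of $P_2$ and $P_3$ are $\sum_i\mu_i^{\otimes2}$ and $\sum_i\mu_i^{\otimes3}$. Whitening and the robust tensor power method recover the $\mu_i$ from them in polynomial time. Once the input error is below a fixed inverse polynomial in $m^B$, the output error is at most $m^{O(B)}$ times the input error. See [Anandkumar *et al.*, 2014] and Lemma 1 and Theorem 1 of [Giesen *et al.*, 2021].

Let $\mu_i^*$ be the dual basis in the span of the means, so that $\|\mu_i^*\|\le m^B$. Let $\partial_i$ be the derivative along $\mu_i^*$. For $j\ne i$, we have $\partial_i\xi_j=0$ and $\partial_i^3v_j=0$. Hence $\partial_i^3P_5=\partial_i^3(\xi_i^3v_i)$. Write $w=\xi_i(w)\mu_i^*+w'$, and split a quadratic form $q(w)$ into its parts of degree $0$, $1$ and $2$ in $\xi_i(w)$. The map $q\mapsto\partial_i^3(\xi_i^3q)$ multiplies these parts by $6$, $24$ and $60$. Inverting it expresses $\Sigma_i$ as a polynomial of bounded degree in $\mu_i$, $\mu_i^*$ and $P_5$.

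Finally, for $W=x_r/l$ and the direction $\mu_i^*$, Proposition 1 gives $T_1=\alpha\,p_i(r)$. The dual basis and all these formulas amplify small errors by at most a polynomial factor. So a sufficiently large $B'$, together with polynomially many samples for the words, proves the theorem. ∎

## 5 Lower Bounds

**Mixtures.** Theorem 1.1 of [Diakonikolas *et al.*, 2017] states the following. For $m\ge\mathrm{poly}(t)$, a statistical query algorithm that learns $t$-component Gaussian mixtures in $\mathbb R^m$ to constant total variation accuracy needs either $2^{m^{\Omega(1)}}$ queries or queries of precision $m^{-\Omega(t)}$. The hard instances have the form
$$\sum_iw_i\,\mathcal N\big(a_ie,\ I-(1-s)ee^\top\big),$$
where only the unit vector $e$ is unknown, and $w_i$, $a_i$ and $s\in(0,1)$ depend only on $t$.

Estimating the means to a sufficiently small accuracy $\varepsilon(t)$ determines $e$ well enough to learn the density. The lower bound therefore also applies to the task in Corollary 1(a).

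Now keep the same components and replace the mixture by mixed membership with $\alpha_i=\alpha_0w_i$, for any fixed $\alpha_0>0$. The model is $\kappa$-bounded, with $\kappa$ independent of $m$. Algorithm 1 accesses the data only through expectations, and it solves the task in time $m^{O(1)}$ times a factor that depends only on $t$ and $\alpha_0$.

**Accuracy.** The factor $\varepsilon^{-O(t)}$ in Corollary 1(a) cannot be avoided.

**Proposition 3.** *For $t\ge2$, learning the means of $2$-bounded models to accuracy $\varepsilon$ with probability $9/10$ requires $\Omega_t(\varepsilon^{-t})$ samples as $\varepsilon\to0$, already for $m=1$.*

*Proof.* Let $a$ and $a'$ list the $t$ points of $[-1,1]$ at which the Chebyshev polynomial of degree $t$ equals $1/2$ and $-1/2$, respectively. These sets are disjoint. They are the roots of two polynomials that differ by a constant, so every symmetric polynomial of degree less than $t$ takes the same value on both.

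Take $\alpha_i=\Sigma_i=1$, equal word distributions, and means $sa_i$ or $sa_i'$ for a small $s>0$. In the first model, the density of $y$ is the average over $h$ of the density of $\mathcal N(s\langle h,a\rangle,\|h\|^2)$. Since $h$ is exchangeable, the $k$-th Taylor coefficient in $s$ is a symmetric polynomial of degree $k$ in $a$. The two models therefore agree to order $t-1$. Since $\|h\|^2\ge1/t$, the Taylor remainders have $L^1$-norm $O_t(s^t)$.

The two lists of means are at matching distance $\Omega_t(s)$. Taking $s$ to be a large multiple of $\varepsilon$, a learner distinguishes the two models, and this requires $\Omega_t(s^{-t})$ samples. ∎

## 6 Conclusions

For $\kappa$-bounded models with known $t$ and $\alpha_0$, the method of moments learns mixed membership Gaussians with a dimension exponent that does not depend on the number of topics. It needs no sphericity, rank or separation. For statistical query algorithms, Gaussian mixtures with the same components admit no such guarantee. The difference comes from Proposition 2, which rules out every linear differential relation among the transformed moments when $\alpha>0$.

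The algorithms establish a complexity bound, and we make no claim that they are practical. It remains open to bound $N_t$ and $C_t$ explicitly, to treat an unknown $\alpha_0$, and to remove the assumptions of equal traces and equal Dirichlet parameters from Theorem 2.
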